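# CRITICAL STOPPING TOLERANCES FOR SPLINE BOOSTING WITH CENSORED SURVIVAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* The unbiased boosting method of Chen and Yi (2024) stops once an iteration lowers the censoring-adjusted empirical risk by at most $n^{-\varpi}$. We determine which exponents give a consistent estimator when the loss is squared error and each iteration fits additive splines of order $M$ with $J$ free knots. If the adjusted responses have finite variance, the answer is $0<\varpi<\max\{1,2(M-J+1)\}$ for all three adjustments, and the estimator interpolates above this limit. In particular, cubic splines with two knots remain consistent for $o(n^6)$ iterations, and no longer. Heavy censoring separates the adjustments. With polynomial tails, once censoring accounts for a share $\pi\ge1/2$ of the cumulative hazard, the critical exponent of the doubly robust loss for these splines falls from $6$ to $10(1-\pi)$. The exponents of the other two losses do not change.

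*Key words and phrases:* Boosting, consistency, double robustness, early stopping, free-knot splines, overfitting, right-censoring.

## 1. Introduction

Boosting builds a predictor by repeatedly fitting a simple learner to the current residuals. Its least squares version is also known as matching pursuit (Mallat and Zhang (1993); Friedman (2001)). Because the iterations eventually fit the noise, the stopping rule is an essential part of the estimator.

For right-censored responses, Hothorn et al. (2006) boost an inverse-censoring probability weighted (ICPW) loss. Chen and Yi (2024) treat this loss together with a Buckley–James-type (BJ) loss and a doubly robust augmented (AICPW) loss. Their learners are additive splines of order $M$ with $J$ knots, and they suggest $M=4$ and $J=2$. Their algorithm halts when the empirical risk changes by at most $n^{-\varpi}$, where any $\varpi\ge1$ is allowed.

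How large may $\varpi$ be? If the knots are fixed, as in their data analysis, the fit stays in a space of fixed dimension and cannot recover a general regression function. If the knots are optimized, an upper limit must exist. It is not evident that any $\varpi\ge1$ is then safe, since fitting a single parameter to pure noise already lowers the risk by order $n^{-1}$.

We find the limit exactly, and the answer has three parts. First, with finite variance, the critical exponent is $\max\{1,2(M-J+1)\}$. Each additional knot lowers it by two, until the learner can form a localized bump. Second, the same exponent gives the exact number of iterations for which boosting stays consistent. Third, under heavy censoring, the AICPW loss has a strictly smaller exponent than the BJ and ICPW losses, and we compute it.

The closest earlier results give sufficient conditions for consistency. Zhang and Yu (2005, Thm. 3.1) restrict the step sizes and keep the $\ell_1$-norm of the fit at $o(n^{1/2})$. Bartlett and Traskin (2007) allow AdaBoost $n^{1-\epsilon}$ iterations. Bühlmann (2006) treats high-dimensional linear models, for which Stankewitz (2024) and Su, Li and Liu (2026) study rules that stop at the noise level. Bühlmann and Yu (2003) explain slow overfitting for a fixed linear smoother through its eigenvalues, and Bian, Yi and He (2026) develop $L_2$ boosting for interval-censored data. Our learner is nonlinear, our steps are unrestricted, and our conditions are both necessary and sufficient.

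Section 2 describes the setting. Section 3 reduces the problem to a property of the noise, and Section 4 states the main results. Section 5 discusses their scope. All proofs are in the Supplementary Material that follows it.

## 2. Notation and Framework

### 2.1. Censored data and adjusted losses

Let $T>0$ be a survival time and $X\in[0,1]^p$ a covariate vector, with $p$ fixed and $E(\log T)^2<\infty$. The censoring time $U>0$ is independent of $(T,X)$. Its survivor function $G$ is continuous, and $G(T)>0$ almost surely. We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=\min(T,U)$ and $\Delta=\mathbb I(T\le U)$. The target is $f_0(x)=E(\log T\mid X=x)$. Put $\mu(t,x)=E(\log T\mid T>t,X=x)$.

For squared error, each adjusted loss equals $w\{Z-f(X)\}^2$ plus a term free of $f$, with $(w,Z)$ as in Table 1. These responses go back to Buckley and James (1979) and Rubin and van der Laan (2007); see also Steingrimsson, Diao and Strawderman (2019).

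**Table 1.** Weights and responses.

| Loss | $w$ | $Z$ |
|---|---|---|
| BJ | $1$ | $Z^{\rm BJ}=\Delta\log Y+(1-\Delta)\mu(Y,X)$ |
| ICPW | $\Delta/G(Y)$ | $\log Y$ |
| AICPW | $1$ | $Z^{\rm BJ}/G(Y)-\int_0^Y\mu(t,X)\,d\{1/G(t)\}$ |

The algorithm may use estimates $(\widehat w_i,\widehat Z_i)$ computed from the same sample. Write $\xi=Z-f_0(X)$ and $\widehat\xi_i=\widehat Z_i-f_0(X_i)$. Identifying a function with its values at $X_1,\ldots,X_n$, set
$$\langle u,v\rangle=\frac1n\sum_{i=1}^n\widehat w_iu_iv_i,\qquad \|u\|^2=\langle u,u\rangle .$$
We call $\widehat f$ *consistent* if $\|\widehat f-f_0\|=o_P(1)$. Under the conditions below, this is weaker than consistency in the maximum norm over the design points, which Chen and Yi (2024) use. Our negative results therefore hold in that norm as well.

### 2.2. Spline learners and the algorithm

A spline of order $M\ge1$ with $J\ge1$ free knots is a function
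$$x\mapsto\sum_{s=0}^{M-1}\beta_sx^s+\sum_{l=1}^J\omega_l(x-\rho_l)_+^{M-1},$$
where all coefficients and knots are arbitrary real numbers, and $x_+^0=\mathbb I(x>0)$. The class $\mathcal C$ consists either of all sums $\sum_{j=1}^ph_j(x_j)$ of such splines, or of all such splines in a single, freely chosen coordinate. The results are the same for both choices. Define
$$k=\max\{1/2,\;M-J+1\},$$
$$\|r\|_*=\sup\{\langle r,h\rangle:h\in\mathcal C,\ \|h\|\le1\},\qquad |g|_1=\inf\Big\{\sum_l\|g_l\|:g=\sum_lg_l,\ g_l\in\mathcal C\Big\},$$
where the sums are finite. Then $|\langle r,g\rangle|\le\|r\|_*|g|_1$.

Fix a learning rate $\nu\in(0,1]$ and a search accuracy $\gamma\in(0,1]$, and start at $f^{(0)}=0$. Given $r_m=\widehat Z-f^{(m)}$, choose any $h^{(m)}\in\mathcal C$ of norm one with
$$\alpha_m:=\langle r_m,h^{(m)}\rangle\ge\gamma\|r_m\|_*,\quad\text{and set}\quad f^{(m+1)}=f^{(m)}+\nu\alpha_mh^{(m)}.$$
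The empirical risk falls by
$$\|r_m\|^2-\|r_{m+1}\|^2=\nu(2-\nu)\alpha_m^2. \tag{2.1}$$
Given a deterministic tolerance $\zeta=\zeta_n>0$, let $\widetilde m$ be the first $m$ for which (2.1) is at most $\zeta$, and put $\widehat f_n=f^{(\widetilde m)}$. Clearly $\widetilde m\le\|\widehat Z\|^2/\zeta$.

For $\nu=\gamma=1$, this is the update (4.2) of Chen and Yi (2024) with their stopping rule (4.6). It is also their two-stage update when the learners are scaled to unit norm. Allowing $\gamma<1$, as in Temlyakov (2000), covers inexact searches and suprema that are not attained.

### 2.3. Regularity conditions

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$ and may change between occurrences.

**(C1)** $X$ has a density bounded above and away from zero, and $f_0(x)=\sum_jf_{0j}(x_j)$ with $f_{0j}\in L_2[0,1]$.

**(C2)** $w\in\{0\}\cup[1,\infty)$, $E(w\mid X)=1$, $E(w\xi\mid X)=0$, $P(w>0\mid X)\ge c$, and $P(w\xi\ne0)>0$.

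**(C3)** $\widehat w_i=0$ if $w_i=0$, and $\widehat w_i\ge1$ otherwise. Both $\max_{i:w_i>0}|\widehat w_i/w_i-1|$ and $n^{-1}\sum_iw_i(\widehat Z_i-Z_i)^2$ are $o_P(1)$.

We also use one of two tail conditions.

**(C4)** $E(w\xi^2)<\infty$.

**(C4′)** $w_i=\widehat w_i=1$, and for some $a\in(1,2]$ and all $z\ge1$, we have $P(|\xi|>z\mid X)\le Cz^{-a}$ and $P(|\xi|>z)\ge cz^{-a}$.

The identities in (C2) express the usual unbiasedness of the adjustments. Except in Corollary 2, the proofs use only these conditions, so they also cover unbiased adjustments built from working models. Condition (C3) requires neither a convergence rate nor sample splitting.

Condition (C4) always holds for BJ, by Jensen's inequality, and for ICPW, because $E(w\mid T,X)=1$. It holds for AICPW if, for example, $T\le\tau$ and $G(\tau)>0$.

## 3. Reducing the Stopping Rule to a Property of the Noise

### 3.1. Deterministic bounds

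For $t>0$, define
$$d(t)=\min\{\|\widehat\xi-e\|:\|e\|_*\le t\}.$$
This is the amount of noise that must be fitted before its inner product with every unit learner is at most $t$. Put $\lambda=[\zeta/\{\nu(2-\nu)\}]^{1/2}$, so that $\widetilde m$ is the first $m$ with $\alpha_m\le\lambda$.

**Proposition 1.**

*(a) For every $m$, $\|f^{(m)}-f_0\|\ge d(\alpha_m/\gamma)$. In particular, $\|\widehat f_n-f_0\|\ge d(\lambda/\gamma)$.*

*(b) Suppose $\widehat Z=g+u+e$, where $g$ is in the span of $\mathcal C$ and $\|e\|_*\le\lambda/4$. Put $q_m=\|r_m-e\|^2$ and $\chi=\gamma/8$. Then $q_{m+1}\le q_m+\|e\|_*^2$ for all $m$, and*
$$q_{\widetilde m}\le\max\Big[4\|u\|^2,\ \big\{q_0(4\lambda|g|_1/\gamma)^\chi\big\}^{1/(1+\chi)}\Big].$$

Part (b) does not require $\lambda$ to exceed the noise level $\|\widehat\xi\|_*$. It is enough that the noise be close to a vector $e$ with $\|e\|_*\le\lambda/4$. This is what permits tolerances far below $n^{-1}$.

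### 3.2. Size of the fitted noise

**Proposition 2.** *Assume (C1)–(C4).*

*(a) If $n^kt_n\to\infty$, then $d(t_n)=o_P(1)$.*

*(b) For every $A>0$, there is $c_A>0$ such that $P\{d(An^{-k})\ge c_A\}\to1$.*

**Proposition 3.** *Assume (C1)–(C3) and (C4′). Let $A,\varpi>0$ and $\varpi_a=2(2k-1)(1-1/a)$.*

*(a) If $\varpi<\varpi_a$, then $d(An^{-\varpi/2})=o_P(1)$.*

*(b) If $\varpi\ge\varpi_a$, then $\liminf_nP\{d(An^{-\varpi/2})>L\}>0$ for every $L$. If $\varpi>\varpi_a$ and $a<2$, this probability tends to one.*

The index $k$ appears because $J\le M$ nearby knots of order $M$ can imitate one knot of order $M-J+1$, but nothing rougher. With $M+1$ knots, a single learner can isolate an observation. In Proposition 2, the error comes from order $n$ small clusters of observations. In Proposition 3, one extreme response suffices.

## 4. Theoretical Results

### 4.1. The critical tolerance

**Theorem 1.** *Assume (C1)–(C4), and let $\zeta_n\to0$. Then $\widehat f_n$ is consistent if and only if $n^{2k}\zeta_n\to\infty$. If $n^{2k}\zeta_n\to0$, then*
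$$\|\widehat f_n-\widehat Z\|=o_P(1)\qquad\text{and}\qquad\|\widehat f_n-f_0\|^2=E(w\xi^2)+o_P(1).$$

Thus $\zeta_n=n^{-\varpi}$, with $\varpi>0$, gives consistency exactly when $\varpi<\max\{1,2(M-J+1)\}$. The limit does not depend on the dimension, the learning rate, or the smoothness of $f_0$. If $J>M$, no $\varpi\ge1$ gives consistency.

The next result replaces the stopping rule by a prescribed number of iterations.

**Theorem 2.** *Assume (C1)–(C4), and let $m_n\to\infty$ be deterministic. Then $f^{(m_n)}$ is consistent if and only if $m_n=o(n^{2k})$.*

Consistency extends to prediction for a new subject. Write $[v]_H=\max\{-H,\min(v,H)\}$.

**Corollary 1.** *Suppose $|f_0|\le H$, and let $\widehat f$ be one of the consistent estimators in Theorem 1 or 2. Then $\int([\widehat f]_H-f_0)^2\,dP_X=o_P(1)$.*

### 4.2. Heavy censoring

**Theorem 3.** *Assume (C1)–(C3) and (C4′), and let $\zeta_n=n^{-\varpi}$ with $\varpi>0$. Then $\widehat f_n$ is consistent if and only if $\varpi<\varpi_a$. If $\varpi>\varpi_a$ and $a<2$, then $\|\widehat f_n-f_0\|\to\infty$ in probability.*

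Censoring alone can produce (C4′), even when $\log T$ has moments of all orders.

**Corollary 2.** *Assume (C1) and $E\{(\log T)^2\mid X\}\le C$. Suppose that, for some $\theta_1,\theta_2>0$ and all $t\ge1$,*
$$c\le t^{\theta_1}P(T>t\mid X)\le C,\qquad c\le t^{\theta_2}G(t)\le C.$$
*Put $\pi=\theta_2/(\theta_1+\theta_2)$. Use the true $\mu$ and $G$, or estimates satisfying (C3). For $\varpi>0$, the tolerance $n^{-\varpi}$ gives consistency if and only if $\varpi<\varpi^*$, where*
$$\varpi^*_{\rm BJ}=\varpi^*_{\rm ICPW}=2k,\qquad \varpi^*_{\rm AICPW}=\begin{cases}2k,&\pi<1/2,\\ 2(2k-1)(1-\pi),&\pi\ge1/2.\end{cases}$$

The assumptions cover log-logistic accelerated failure time models with a bounded additive predictor and log-logistic censoring. The number $\pi$ is the limiting share of the cumulative hazard that is due to censoring. Under the proportional censoring model of Koziol and Green (1976), it is the censoring rate. Table 2 gives examples.

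**Table 2.** Critical exponents in Corollary 2.

| Learner | $(M,J)$ | BJ and ICPW; AICPW with $\pi<1/2$ | AICPW with $\pi\ge1/2$ |
|---|---|---|---|
| Stump | $(1,1)$ | 2 | $2(1-\pi)$ |
| Broken line | $(2,1)$ | 4 | $6(1-\pi)$ |
| Cubic, one knot | $(4,1)$ | 8 | $14(1-\pi)$ |
| Cubic, two knots | $(4,2)$ | 6 | $10(1-\pi)$ |
| Cubic, five knots | $(4,5)$ | 1 | 0 |

The AICPW exponent drops by one at $\pi=1/2$. Every $\varpi\ge1$ then fails for stumps. For two-knot cubic splines, every $\varpi\ge1$ fails once $\pi\ge0.9$. This happens even when both working models are exactly correct.

## 5. Discussion

ICPW and AICPW both involve $1/G$, yet only AICPW loses ground. ICPW places this factor in the weights, where a first moment suffices. AICPW places it in the responses, which are then squared.

The results concern squared error, an additive target, and learners compared by their least squares fit. Constraints on the spline coefficients or on the spacing of the knots define a different algorithm. The negative results concern the error at the design points. In the heavy-censoring setting, we do not claim that Kaplan–Meier or random forest estimates satisfy (C3). Finally, $\varpi^*$ marks where consistency ends, and is not a recommended tuning value.

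## Supplementary Material

We write "w.h.p." for "with probability tending to one." By (C2) and (C3), $\|g\|^2\to Eg(X)^2$ in probability for each fixed square-integrable $g$.

### S1. Lemmas

Call the intervals $[2^{-s-1},2^{-s}]$ and $[1-2^{-s},1-2^{-s-1}]$, for $s\ge1$, *blocks*. Each block $D$ has two neighbors, with lengths between $|D|/2$ and $2|D|$. For $\ell\le1/4$, the blocks of length at least $\ell$ cover $[2\ell,1-2\ell]$.

**Lemma 1.** *Assume (C1)–(C3), $J\le M$, and $n\ell_n\to\infty$. W.h.p., the following holds for every $h=\sum_jh_j\in\mathcal C$ with $\|h\|\le1$, every $j$, and every block with $|D|\ge\ell_n$. On $D$,*
$$h_j(x)=P(x)+\int_D(x-t)_+^{k-1}\,\Lambda(dt),$$
*where $P$ is a polynomial of degree less than $M$, and the signed measure $\Lambda$ has total variation at most $C|D|^{1/2-k}$.*

*Proof.* Divide each block, and also $[0,1]$, into $J+1$ equal open pieces. Consider boxes $B$ with one side $I$ that is a piece of a block of length at least $\ell_n/2$, and with all other sides pieces of $[0,1]$.

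Let $\psi$ list the monomials of total degree less than $M$, in coordinates that map $B$ onto the unit cube. The matrix
$$\frac1{n|I|}\sum_i\mathbb I(w_i>0,X_i\in B)\,\psi(X_i)\psi(X_i)^\top$$
has an expectation with smallest eigenvalue at least $c$. Its entries have variance at most $C/(n|I|)$, and these bounds sum over all boxes to $O\{1/(n\ell_n)\}$. By Chebyshev's inequality and $\widehat w_i\ge\mathbb I(w_i>0)$, w.h.p.
$$\|P\,\mathbb I_B\|^2\ge c|I|\sup_BP^2 \tag{S1}$$
for all these boxes and all polynomials $P$ of total degree less than $M$.

Given $h$, $j$, and $D$, choose pieces $I^-$ and $I^+$ of the left and right neighbors of $D$ that contain no knot of $h_j$. Choose a knot-free piece of $[0,1]$ in every other coordinate. On each of the two resulting boxes, $h$ is a polynomial, so (S1) gives $|h|\le C|D|^{-1/2}$ there. Fixing the other coordinates shows that, after adding one constant to $h_j$, the same bound holds for $h_j$ on $I^-\cup I^+$.

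Rescale $D$ to $[0,1]$, and multiply $h_j$ by $|D|^{1/2}$. On $I^\pm$, it now equals polynomials $P^\pm$ with bounded coefficients. Let $\rho_1<\cdots<\rho_q$, with $q\le J$, be its knots between $I^-$ and $I^+$. They lie in $[-2,3]$, and
$$h_j(x)=P^-(x)+\sum_l\omega_l(x-\rho_l)_+^{M-1}\ \text{ on }[0,1],\qquad P^+(x)-P^-(x)=\sum_l\omega_l(x-\rho_l)^{M-1}.$$
The second identity bounds the moments $\sum_l\omega_l\rho_l^s$ for $0\le s<M$.

For any function $F$, Newton's interpolation formula gives
$$\sum_l\omega_lF(\rho_l)=\sum_{s=1}^qc_sF[\rho_1,\ldots,\rho_s],\qquad c_s=\sum_l\omega_l\prod_{i<s}(\rho_l-\rho_i),$$
where the brackets denote divided differences. Since $q\le M$, the moment bounds give $|c_s|\le C$.

For $s\ge2$ and absolutely continuous $F^{(s-2)}$, the divided difference is the integral of $F^{(s-1)}/(s-1)!$ against a probability density on $[\rho_1,\rho_s]$ that depends only on the knots (de Boor (1978)). Apply this with $F(t)=(x-t)_+^{M-1}$. It expresses $h_j-P^-$ as a mixture, of bounded total mass, of the functions $(x-t)_+^b$ with $k-1\le b\le M-1$ and $t\in[-2,3]$. For $b\ge k$ and $x\le3$, the beta integral gives
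$$(x-t)_+^b=C_b\int_t^3(x-v)_+^{k-1}(v-t)^{b-k}\,dv,$$
so only the power $k-1$ is needed. Mass to the left of $[0,1]$ contributes a polynomial there, and mass to the right contributes nothing. Undoing the scaling proves the lemma. $\square$

Let $\mathcal P_K$ be the class of additive functions whose components are piecewise polynomials of degree less than $M$, on at most $K$ intervals each. Single points count as intervals. Put $Q_\delta=[\delta,1-\delta]^p$. The next proof uses the adaptive partitioning idea of Birman and Solomyak (1967).

**Lemma 2.** *Assume (C1)–(C3). Fix $\delta\in(0,1/2)$ and $H_0>0$, and let $m_n=o(n^{2k})$. There are $K_n=o(n)$ and $\epsilon_n\to0$ such that, w.h.p., every function*
$$v=\sum_{l\le m_n}b_lg_l,\qquad g_l\in\mathcal C,\quad\|g_l\|\le1,\quad\sum_lb_l^2\le H_0,$$
*is within $\epsilon_n$ of a member of $\mathcal P_{K_n}$, uniformly on $Q_\delta$.*

*Proof.* If $J>M$, then $m_n=o(n)$ and $v\in\mathcal P_{Jm_n+1}$.

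Otherwise, $\sum_l|b_l|\le B_n:=(H_0m_n)^{1/2}=o(n^k)$. On each block of length at least $\delta/2$, each component of $v$ has the form in Lemma 1, with total variation at most $C_\delta B_n$. Choose integers $N=o(n)$ with $B_nN^{-k}\to0$. Cut the block at $O(N)$ points, so that each remaining open interval $I$ has length at most $1/N$ and $|\Lambda|(I)\le C_\delta B_n/N$. On $I$, the component differs from a polynomial by $\int_I(x-t)_+^{k-1}\Lambda(dt)$, which is at most $C_\delta B_nN^{-k}$ in absolute value. Keep the exact values at the cut points. $\square$

**Lemma 3.** *Let $(X_i,V_i)$ be independent copies of $(X,V)$ with $E|V|<\infty$. If $K_n=o(n)$, $H>0$, and $s\in\{1,2\}$, then*
$$\sup_{g\in\mathcal P_{K_n}}\Big|\frac1n\sum_iV_i[g(X_i)]_H^s-E\{V[g(X)]_H^s\}\Big|=o_P(1).$$

*Proof.* By truncation, we may assume $V$ is bounded. Let $\mathcal N(\epsilon)$ denote an empirical $L_1$ covering number. We use two facts from Györfi et al. (2002, Thms. 9.1, 9.4, and 9.5).

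- For a class with values in an interval of length $B$, the uniform deviation exceeds $\epsilon$ with probability at most $8E\mathcal N(\epsilon/8)\exp\{-n\epsilon^2/(128B^2)\}$.
- A linear space of dimension $q\ge1$, clipped to $[-H,H]$, has $\log\mathcal N(\epsilon)\le C_{H,\epsilon}\,q$.

There are at most $\binom{n+K_n}{K_n}$ ways to divide $n$ ordered points into $K_n$ intervals. On the sample, $\mathcal P_{K_n}$ therefore lies in a union of $\binom{n+K_n}{K_n}^p=e^{o(n)}$ linear spaces, each of dimension at most $pMK_n$. Squaring and multiplying by $V$ are Lipschitz operations on bounded ranges. Hence $\log\mathcal N(\epsilon)=o(n)$ uniformly over samples, and the first fact applies. $\square$

Let $\phi$ be the B-spline of order $M$ with $M+1$ equally spaced knots from $-1/2$ to $1/2$, scaled so that $\phi(0)=1$. It vanishes outside $(-1/2,1/2]$, takes values in $[0,1]$, and is bounded away from zero on compact subsets of $(-1/2,1/2)$. Put $\phi_{t,\ell}(x)=\phi\{(x_1-t)/\ell\}$.

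**Lemma 4.** *Let $t\in[0,1]$ and $\ell\in(0,1]$. Then $|\phi_{t,\ell}|_1\le\|\phi_{t,\ell}\|$ if $J>M$, and $|\phi_{t,\ell}|_1\le C\ell^{1-k}\|1\|$ if $J\le M$.*

*Proof.* In the first case, $\phi_{t,\ell}\in\mathcal C$. In the second, let $\nabla$ be the backward difference with step $\ell/M$. Since $M=k+J-1$,
$$\phi_{t,\ell}(x)=C\ell^{1-M}\nabla^k\nabla^{J-1}(x_1-t+\ell/2)_+^{M-1}.$$
Expanding $\nabla^k$ gives $k+1$ splines with $J$ knots each. The $(J-1)$th derivative of $x_+^{M-1}$ is locally bounded, so each spline is at most $C\ell^{1-M}\ell^{J-1}=C\ell^{1-k}$ in absolute value on $[0,1]$. $\square$

### S2. Proofs for Section 3

#### S2.1. Proof of Proposition 1

Part (a) holds because $\widehat\xi-r_m=f^{(m)}-f_0$ and $\|r_m\|_*\le\alpha_m/\gamma$.

For (b), we adapt the argument of DeVore and Temlyakov (1996) to the shifted residual $r_m-e$. The update gives
$$q_{m+1}=q_m-\nu(2-\nu)\alpha_m^2+2\nu\alpha_m\langle e,h^{(m)}\rangle\le q_m-\nu\alpha_m^2+2\nu\alpha_m\|e\|_*.$$
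Maximizing over $\alpha_m$ proves the first claim. For $m<\widetilde m$, we have $\alpha_m>\lambda\ge4\|e\|_*$, so
$$q_{m+1}\le q_m-\nu\alpha_m^2/2. \tag{S2}$$

Suppose $q_{\widetilde m}>4\|u\|^2$. By (S2), the same holds for every $q_m$ with $m\le\widetilde m$. Take $b_0>|g|_1$ and $b_{m+1}=b_m+\nu\alpha_m$. Since $r_m-e=(g-f^{(m)})+u$, we have $q_m\le\|r_m-e\|_*b_m+q_m/2$. Hence
$$q_m\le4b_m\max(\alpha_m,\lambda)/\gamma,\qquad m\le\widetilde m. \tag{S3}$$
For $m<\widetilde m$, (S2) and (S3) give $q_{m+1}\le q_m(1-\chi\nu\alpha_m/b_m)$. Concavity gives $b_{m+1}^\chi\le b_m^\chi(1+\chi\nu\alpha_m/b_m)$. Thus $q_mb_m^\chi$ is nonincreasing up to $\widetilde m$. Applying (S3) at $\widetilde m$ yields
$$q_{\widetilde m}^{1+\chi}\le q_{\widetilde m}b_{\widetilde m}^\chi(4\lambda/\gamma)^\chi\le q_0(4\lambda b_0/\gamma)^\chi.$$
Let $b_0$ decrease to $|g|_1$. $\square$

#### S2.2. Removing the estimated weights and responses

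Let a superscript $\circ$ mark quantities defined with $(w,Z)$ in place of $(\widehat w,\widehat Z)$. Under (C4′), $|d(t)-d^\circ(t)|\le\|\widehat Z-Z\|=o_P(1)$.

Under (C4), a minimizer $e$ for $d^\circ(t)$ satisfies $\|e\|^\circ\le2\|\xi\|^\circ=O_P(1)$. Put $e_i'=w_ie_i/\widehat w_i$, with $0/0=0$. Then $\langle e',h\rangle=\langle e,h\rangle^\circ$. By (C3), $\|e'-e\|=o_P(1)$ and, w.h.p., $\|e'\|_*\le2t$. Thus $d(2t)\le2d^\circ(t)+o_P(1)$, uniformly in $t$. The same argument applies with $d$ and $d^\circ$ exchanged.

We may therefore take $(\widehat w,\widehat Z)=(w,Z)$ when proving Propositions 2 and 3.

#### S2.3. Proof of Proposition 2

(a) Run the algorithm on the response $\xi$, with $\nu=1$, $\gamma=1/2$, and $\zeta=t_n^2/4$. Its output $v$ satisfies $\|\xi-v\|_*\le t_n$, so $d(t_n)\le\|v\|$. Since $\|\xi-v\|\le\|\xi\|$,
$$\|v\|\le2\|\xi\|,\qquad\|v\|^2\le2\langle\xi,v\rangle. \tag{S4}$$
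The run takes at most $4\|\xi\|^2/t_n^2$ steps, and its squared coefficients sum to at most $\|\xi\|^2$. Lemma 2 therefore applies to $v$ w.h.p. Lemma 3, with $V=w\xi\,\mathbb I(X\in Q_\delta)$ and $E(V\mid X)=0$, then gives
$$\langle\xi,[v]_H\mathbb I_{Q_\delta}\rangle=o_P(1)$$
for all fixed $H$ and $\delta$.

Let $S=\{i:X_i\notin Q_\delta\text{ or }|v(X_i)|>H\}$. The rest of $\langle\xi,v\rangle$ is at most $\|v\|\,\|\xi\mathbb I_S\|$ in absolute value, and
$$\|\xi\mathbb I_S\|^2\le\|\xi\,\mathbb I(X\notin Q_\delta)\|^2+\|\xi\,\mathbb I(\xi^2>H)\|^2+4\|\xi\|^2/H.$$
By (C4), the probability limit of the right side tends to zero as $\delta\to0$ and $H\to\infty$. Now (S4) gives $\|v\|=o_P(1)$.

(b) Let $\phi_s=\phi_{(s-1/2)/n,\,1/n}$ for $s=1,\ldots,n$. These bumps live on the disjoint intervals $I_s=((s-1)/n,s/n]$. By (C2), there is $b>0$ with $p_0:=P(w>0,\xi\ge b)>0$. By (C1), there is $b'>0$, independent of $n$, with $P\{\sum_s\phi_s(X)<b'\}\le p_0/2$.

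Call an observation *favorable* if $w>0$, $\xi\ge b$, and $\sum_s\phi_s(X)\ge b'$. For an integer $L$ chosen below, call $I_s$ *good* if it contains exactly $L$ of the $X_{i1}$, all from favorable observations.

Let $p_s$ be the probability that an observation is favorable and has its first covariate in $I_s$. Then $\sum_{s\ge1}p_s\ge p_0/2$. By Jensen's inequality, the expected number of good intervals is, for large $n$, at least
$$\binom nL(1-C/n)^n\sum_{s=1}^np_s^L\ge c_Ln.$$
Changing one observation changes this number by at most two, so its variance is $O(n)$ by the Efron–Stein inequality. W.h.p. there are at least $c_Ln/2$ good intervals.

For a good interval, put $W=n\|\phi_s\|^2\ge Lb'^2$. Since $0\le\phi_s\le1$, we have $n\langle\xi,\phi_s\rangle\ge bW$. If $\|e\|_*\le An^{-k}$ and $\|1\|\le2$, Lemma 4 gives
$$n|\langle e,\phi_s\rangle|\le CA\max(1,W^{1/2}).$$
Fix $L$ so large that these bounds force $n\langle\xi-e,\phi_s\rangle\ge W^{1/2}$. Then $\langle\xi-e,\phi_s\rangle^2/\|\phi_s\|^2\ge1/n$. The bumps are orthogonal, so Bessel's inequality gives $\|\xi-e\|^2\ge c_L/2$ for every such $e$. $\square$

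#### S2.4. Proof of Proposition 3

Put $\beta=1-1/a\in(0,1/2]$, so that $\varpi_a=2\beta(2k-1)$.

(a) Here $J\le M$, since otherwise $\varpi_a=0$. Choose $\kappa$ with $\varpi/(2k-1)<\kappa<2\beta$, and let $K=\lceil n^\kappa\rceil$.

*Step 1: truncation.* Let $z_n=n^{1/a}\log n$, and let $\xi_i'$ be $\xi_i\mathbb I(|\xi_i|\le z_n)$ minus its conditional mean given $X_i$. By (C4′), w.h.p. no observation is truncated, and the subtracted means are $O(z_n^{1-a})$. Hence $\|\xi-\xi'\|=o_P(1)$. Moreover, $\operatorname{var}(\xi_i'\mid X_i)\le\sigma_n^2:=Cz_n^{2-a}\log n$, and
$$K\sigma_n^2(\log n)/n=n^{\kappa-2\beta+o(1)}\to0. \tag{S5}$$

*Step 2: projection.* Retain the $O(\log n)$ blocks of length at least $K/n$. Lemma 1 applies to them. By Chebyshev's inequality, w.h.p., in each coordinate every retained block $D$ contains at most $Cn|D|$ observations, and at most $CK$ observations lie outside these blocks. These events depend only on the covariates, on which we now condition.

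In each coordinate, take as cut points the endpoints of the retained blocks and all observations outside them. Add $O(K)$ cut points in each retained block $D$, so that every remaining open interval in $D$ has length at most $|D|/K$ and contains at most $Cn|D|/K$ observations. Equally spaced points together with equally spaced order statistics achieve this.

Consider the additive functions whose components are arbitrary at the cut points and polynomial of degree less than $M$ between them. Their sample values form a space $\mathcal V$ of dimension $O(K\log n)$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and put $e=\xi'-\Pi\xi'$. The conditional mean of $\|\Pi\xi'\|^2$ is at most $\sigma_n^2\dim(\mathcal V)/n$. By (S5), $\|\Pi\xi'\|=o_P(1)$, and so $\|\xi-e\|=o_P(1)$.

*Step 3: bounding $\|e\|_*$.* Let $S_{jD}$ be the supremum of $|n^{-1}\sum_i\xi_i'\mathbb I(X_{ij}\in I)|$ over intervals $I\subset D$. By Doob's inequality, its conditional second moment is at most $C\sigma_n^2|D|/n$. Summing over $j$ and $D$, and using (S5), gives
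$$\max_{j,D}|D|^{-1/2}S_{jD}=o_P(K^{-1/2}). \tag{S6}$$

Take $h\in\mathcal C$ with $\|h\|\le1$. Its components are already polynomial on the open intervals that contain no knot. By Lemma 1, $h$ therefore differs on the sample from a member of $\mathcal V$ by at most $pJ$ terms of the form
$$R(x)=\mathbb I(x_j\in I)\int_I(x_j-t)_+^{k-1}\Lambda(dt),$$
where $I$ is one of the open intervals in a retained block $D$. We have $|\Lambda|(I)\,|I|^{k-1}\le C|D|^{-1/2}K^{1-k}$. The bound on the number of observations in $I$ then gives $\|R\|\le CK^{1/2-k}$.

Each integrand is nondecreasing in $x_j\in I$, with values in $[0,|I|^{k-1}]$. Integrating over its level sets gives $|\langle\xi',R\rangle|\le C|D|^{-1/2}K^{1-k}S_{jD}$. Since $e$ is orthogonal to $\mathcal V$, (S6) yields
$$\|e\|_*\le CK^{1-k}\max_{j,D}|D|^{-1/2}S_{jD}+CK^{1/2-k}\|\Pi\xi'\|=o_P(K^{1/2-k}).$$
Finally, $K^{1/2-k}\le n^{-\varpi/2}$, which proves (a).

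(b) Choose $\kappa\in[2\beta,1]$ with $\kappa(2k-1)\le\varpi$. If $\varpi>\varpi_a$ and $a<2$, choose $\kappa>2\beta$. Put $\ell=n^{-\kappa}$, and fix $\epsilon\in(0,1)$ and $L'\ge1$. Let $E_i$ be the event that
$$|\xi_i|>L'n\ell^{1/2}\quad\text{and}\quad\frac1n\sum_{l\ne i}(1+|\xi_l|)\,\mathbb I(|X_{l1}-X_{i1}|\le\ell)\le C_\epsilon\ell.$$
Write $p_n=P(|\xi|>L'n\ell^{1/2})$. Because $E(|\xi|\mid X)\le C$, Markov's inequality, applied conditionally on observation $i$, gives $P(E_i)\ge(1-\epsilon)p_n$ for a suitable $C_\epsilon$. Also, $P(E_i\cap E_l)\le p_n^2$ for $i\ne l$. The second moment inequality and (C4′) yield
$$P\Big(\bigcup_iE_i\Big)\ge(1-\epsilon)^2\frac{np_n}{1+np_n},\qquad np_n\ge cL'^{-a}n^{a(\kappa/2-\beta)}. \tag{S7}$$

On $E_i$, the bump $\varphi=\phi_{X_{i1},\ell}$ satisfies
$$\|\varphi\|^2\le(1+C_\epsilon)\ell,\qquad|\langle\xi,\varphi\rangle|\ge(L'-C_\epsilon)\ell^{1/2}.$$
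In both cases of Lemma 4, $|\varphi|_1\le C'_\epsilon\ell^{1-k}$. Since $n^{-\varpi/2}\le\ell^{k-1/2}$, every $e$ with $\|e\|_*\le An^{-\varpi/2}$ satisfies $|\langle e,\varphi\rangle|\le AC'_\epsilon\ell^{1/2}$. By the Cauchy–Schwarz inequality,
$$d(An^{-\varpi/2})\ge(L'-C_\epsilon-AC_\epsilon')/(1+C_\epsilon)^{1/2},$$
which exceeds $L$ when $L'$ is large. Both claims now follow from (S7), because $\epsilon$ is arbitrary. $\square$

### S3. Proofs for Section 4

#### S3.1. A common step

Assume (C1)–(C3) and $\zeta_n\to0$. Suppose that $\|e\|_*\le\lambda/4$ and $\|\widehat\xi-e\|=o_P(1)$. We claim that
$$\|r_{\widetilde m}-e\|=o_P(1),\qquad\text{and hence}\qquad\|\widehat f_n-f_0\|=o_P(1). \tag{S8}$$
Splines of order $M$ are dense in $L_2[0,1]$. Thus, for any $\eta>0$, some fixed $g$ in the span of $\mathcal C$ satisfies $E\{f_0(X)-g(X)\}^2<\eta^2$. Put $u=(\widehat\xi-e)+(f_0-g)$. Then $\|u\|\le\eta+o_P(1)$, $q_0=\|g+u\|^2=O_P(1)$, and $\lambda|g|_1=o_P(1)$. Proposition 1(b) gives $\|r_{\widetilde m}-e\|\le2\eta+o_P(1)$, which proves (S8).

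#### S3.2. Proof of Theorem 1

If $n^{2k}\zeta_n\to\infty$, apply Proposition 2(a) and (S8), with $e$ attaining $d(\lambda/4)$. Otherwise, $n^k\lambda$ is bounded along a subsequence, and Propositions 1(a) and 2(b) exclude consistency.

Now let $n^{2k}\zeta_n\to0$, and fix $\eta\in(0,1)$. Let $\mathcal I$ contain the indices $i$ such that $w_i>0$ and no other $X_{l1}$ is within $\eta/n$ of $X_{i1}$. Put
$$g=\sum_{i\in\mathcal I}Z_i\,\phi_{X_{i1},\,\eta/n}.$$
Then $g(X_i)=Z_i$ for $i\in\mathcal I$, and $g$ vanishes at the other design points. Given observation $i$, the probability that some other $X_{l1}$ is within $\eta/n$ of $X_{i1}$ is at most $C\eta$. Hence
$$E\Big[\frac1n\sum_iw_i\{Z_i-g(X_i)\}^2\Big]\le C\eta\,E(wZ^2).$$
If $J\le M$, Lemma 4 gives $|g|_1\le C(n/\eta)^{k-1}\|1\|\sum_iw_i|Z_i|$. If $J>M$, it gives $|g|_1\le\sum_i|Z_i|(\widehat w_i/n)^{1/2}\le n^{1/2}\|Z\|$. In both cases, $|g|_1=O_P(n^k)$, so $\lambda|g|_1=o_P(1)$.

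Proposition 1(b), with $e=0$, gives $\|r_{\widetilde m}\|\le2\|\widehat Z-g\|+o_P(1)$. Since $\eta$ is arbitrary, Markov's inequality and (C3) give $\|r_{\widetilde m}\|=o_P(1)$. The last assertion follows from $\|\widehat\xi\|^2=E(w\xi^2)+o_P(1)$. $\square$

#### S3.3. Proof of Theorem 2

Suppose $m_n=o(n^{2k})$. Choose $t_n$ with $n^kt_n\to\infty$ and $m_nt_n^2\to0$, and let $e$ attain $d(t_n)$. Use the auxiliary tolerance $\zeta_n=m_n^{-1/2}$. Then $t_n\le\lambda/4$ for large $n$, and $\widetilde m\le\|\widehat Z\|^2m_n^{1/2}\le m_n$ w.h.p. By Proposition 2(a), (S8), and Proposition 1(b),
$$\|r_{m_n}-e\|^2\le\|r_{\widetilde m}-e\|^2+m_nt_n^2=o_P(1).$$
Thus $f^{(m_n)}$ is consistent.

Conversely, suppose $f^{(m_n)}$ is consistent while $m_n\ge cn^{2k}$ along a subsequence. Put $m'=\lfloor n^k\rfloor$. By the first part, $f^{(m')}$ is also consistent. Both residuals are then within $o_P(1)$ of $\widehat\xi$, so (2.1) gives
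$$\Sigma:=\sum_{m'\le m<m_n}\alpha_m^2=o_P(1).$$
Following a device of Jones (1987), let $s$ minimize $\alpha_m$ over this range. Then $\alpha_s^2\le\Sigma/(m_n-m')=o_P(n^{-2k})$. Since $\|r_{m_n}\|\le\|r_s\|$,
$$\|r_s-r_{m_n}\|^2\le2\langle r_s,r_s-r_{m_n}\rangle\le\frac{2\alpha_s}\gamma\sum_{s\le m<m_n}\alpha_m\le\frac{2\Sigma}\gamma.$$
Hence $\|f^{(s)}-f_0\|=o_P(1)$. However, Proposition 1(a) gives $\|f^{(s)}-f_0\|\ge d(n^{-k})$ w.h.p., which contradicts Proposition 2(b). $\square$

#### S3.4. Proof of Corollary 1

By (2.1) and the bound $\widetilde m\le\|\widehat Z\|^2/\zeta_n$, Lemma 2 applies to $\widehat f$ w.h.p. Expand the square, and apply Lemma 3 with $V=w\mathbb I_{Q_\delta}$ and $V=wf_0\mathbb I_{Q_\delta}$. Using $E(w\mid X)=1$ and (C3), we obtain
$$\int_{Q_\delta}([\widehat f]_H-f_0)^2dP_X=\|([\widehat f]_H-f_0)\mathbb I_{Q_\delta}\|^2+o_P(1)\le\|\widehat f-f_0\|^2+o_P(1).$$
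The integral outside $Q_\delta$ is at most $CH^2\delta$, and $\delta$ is arbitrary. $\square$

#### S3.5. Proof of Theorem 3

For $\varpi<\varpi_a$, combine Proposition 3(a) with (S8), which does not use (C4). The remaining assertions follow from Propositions 1(a) and 3(b). $\square$

#### S3.6. Proof of Corollary 2

The tail bounds give $P(\Delta=1\mid X)=E\{G(T)\mid X\}\ge c$, and show that $T$ is nondegenerate given $X$. Thus BJ and ICPW satisfy (C2) and (C4), and Theorem 1 applies.

For AICPW, suppress $X$ in $\mu$. The function $\mu$ is nondecreasing, and $\mu(0)=f_0(X)$ is bounded. For $t\ge1$,
$$\mu(t)-\log t=\int_t^\infty\frac{P(T>s\mid X)}{s\,P(T>t\mid X)}\,ds\in[0,C].$$
Hence $\mu(t)=\log\max(t,1)+O(1)$, uniformly in $t$ and $X$. Table 1 gives
$$Z=Z^{\rm BJ}+\int_0^Y\{Z^{\rm BJ}-\mu(t)\}\,d\{1/G(t)\}. \tag{S9}$$
If $Y\le1$, then $|\xi|\le C(1+|\log T|)$. If $Y>1$, then $Z^{\rm BJ}=\log Y+O(1)$, and Fubini's theorem gives
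$$|\xi|\le\log Y+\frac C{G(Y)}+\int_1^Y\frac{dt}{t\,G(t)}\le CY^{\theta_2}.$$
Moreover, $P(Y^{\theta_2}>z\mid X)\le Cz^{-1/\pi}$. Thus $\xi$ is integrable, and the identity $E(Z\mid T,X)=\log T$, obtained by integrating over $U$, gives $E(\xi\mid X)=0$. These bounds also give (C4) if $\pi<1/2$, and the upper bound in (C4′), with $a=1/\pi$, if $\pi\ge1/2$.

For the lower bound, fix a large $L$ such that $\mu(y)-\mu(y/L)\ge1$ and $G(Ly)\le G(y)/2$ for all large $y$. For a censored subject, $Z^{\rm BJ}=\mu(Y)\ge f_0(X)$. If $Y$ is large, (S9) therefore gives
$$\xi\ge1/G(Y/L)-1\ge cY^{\theta_2}.$$
Also, for large $y$,
$$P(\Delta=0,Y>y)\ge\{G(y)-G(Ly)\}P(T>Ly)\ge cy^{-\theta_1-\theta_2}.$$
Hence $P(|\xi|>z)\ge cz^{-1/\pi}$ for $z\ge1$, which also shows that $\xi$ is nondegenerate. Apply Theorem 1 if $\pi<1/2$, and Theorem 3 otherwise. $\square$
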